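# Optimal error bounds for regularized ℓ₁ minimization with outliers and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear model with fixed design can be estimated from noisy responses containing $k$ outliers, in terms of the leverage constant $c_k$ of the design. Flores and Briceño-Arias bounded the error of the $\ell_1\square\ell_2$ (Huber) estimator by a quantity that depends on the computed solution. We correct their inequality and replace it by explicit bounds. For noise bounded in $\ell_q$, $q\ge2$, we find the exact finite-sample minimax error over designs with a given leverage constant, and show that the $\ell_1\square\ell_2$ estimator attains it. The same formula holds down to $q=3/2$ with another regularization. It fails below $3/2$, where we find the asymptotically optimal constant. For random noise we obtain a rate of convergence for every design, up to the breakdown point.

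## 1. Introduction

We consider the estimation of $f\in\mathbb R^p$ from the observations
$$y=Xf+z+e,\tag{1.1}$$
where $X$ is a given $n\times p$ matrix of rank $p$, $z$ is noise, and $e$ has at most $k$ nonzero entries of arbitrary size and position.

The $\ell_1$ estimator $f_1$ minimizes $\|y-Xg\|_1$. Its regularization by inf-convolution, the $\ell_1\square\ell_2$ estimator, is the component $\hat g$ of a solution $(\hat g,\hat b)$ to
$$\underset{(g,b)\in\mathbb R^p\times\mathbb R^n}{\text{minimize}}\quad\sigma\|y-Xg-b\|_1+\tfrac12\|b\|_2^2.\tag{1.2}$$
This is Huber's M-estimator [15] with threshold $\sigma>0$.

The number of outliers that these estimators withstand is known [12, 13, 20]. They stay bounded when $c_k>1/2$, and this condition also characterizes exact recovery by $\ell_1$ decoding [3, 16]. Flores and Briceño-Arias [11] used $c_k$ to obtain quantitative bounds for a general $X$; see also [10]. Bounds of this kind leave open what accuracy the condition $c_k>1/2$ permits, and whether the regularization improves on $\ell_1$ minimization in the worst case.

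We answer both questions. As in [11], the reference point is $f_n$, the least squares estimator (LSE) computed without the outliers. Suppose that $c_k\ge c>1/2$ and that the residuals of $f_n$ at the uncontaminated observations have $\ell_q$ norm at most $\eta$, with $q\ge2$. Our main result, Theorem 4.2, gives an explicit $\sigma$ for which
$$\|X(\hat g-f_n)\|_1\le\frac{(n-2k)^{1-1/q}}{2c-1}\,\eta .$$
If all residuals of the outlier-free fit are bounded by $\eta$, the bound for $q=\infty$ improves by the factor $\min\{1,2(1-c)/(2c-1)\}$. When $p$ is not too large, there is a design with $c_k=c$ on which **no estimator, whatever its computational cost, can guarantee less**. The $\ell_1$ estimator loses a factor of almost two in the first case, and an unbounded factor in the second.

Section 2 reviews earlier bounds. Section 3 treats an arbitrary threshold, and Section 4 proves the main theorem. Section 5 covers $1\le q<2$, and Section 6 covers random noise. Section 7 concludes, and a technical lemma is proved in the Appendix.

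### 1.1. Notation and preliminaries

Let $N=\{1,\dots,n\}$ and let $x_i^\top$ be the rows of $X$. We write $\|h\|_{q,S}$ for the $\ell_q$ norm of $(h_i)_{i\in S}$. Throughout, $M$ is a set of $k$ indices containing the support of $e$.

The *leverage constant* $c_k=c_k(X)$ of [11] is the largest number such that
$$\|h\|_{1,S}\le(1-c_k)\|h\|_1\qquad\text{for all }h\in\operatorname{ran}X\text{ and }|S|=k.$$
It satisfies $c_k\le1-k/n$. Set $m(X)=\max\{k\mid c_k>1/2\}$.

Write $z=X\bar g+\bar b$ with $X^\top\bar b=0$, so that $f_n=f+\bar g$. The decomposition $y=Xf_n+\bar b+e$ is again of the form (1.1). Hence a deterministic bound proved for every pair $(f,z)$ applies to $(f_n,\bar b)$.

A *score* is a continuous, odd, nondecreasing function $\psi$ with $0<\sigma:=\max\psi<\infty$. A *$\psi$-estimator* is a minimizer $\hat g$ of $\sum_i\rho(y_i-x_i^\top g)$, where $\rho'=\psi$ and $\rho(0)=0$. Minimizers exist by coercivity. By convexity, they are characterized by
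$$X^\top\hat b=0,\qquad\hat b_i=\psi(y_i-x_i^\top\hat g).\tag{1.3}$$
The solutions of (1.2) correspond to $\psi(t)=[t]_\sigma:=\max\{-\sigma,\min\{t,\sigma\}\}$ [11, Lemma 4.3]. All our upper bounds hold for every minimizer.

## 2. Connections with earlier error bounds

Put $w=\bar b-\hat b$. The main result of [11], Theorem 4.5, states that for $k\le m(X)$,
$$\|X(\hat g-f_n)\|_1\le\frac1{2c_k-1}\left(\|w\|_{1,N\setminus M}+\frac{\|w\|_{2,N\setminus M}^2}{\|w\|_{\infty,N\setminus M}}\right).\tag{2.1}$$
This statement needs a correction.

**Remark 2.1.** Take $\sigma=1$, $f=0$, $M=\{1\}$ and
$$X=(3,3,3,2,1)^\top,\qquad z=(-\tfrac23,-1,-1,3,2)^\top,\qquad y=(4,-1,-1,3,2)^\top.$$
Then $X^\top z=0$, $f_n=0$ and $c_1=3/4$. The pair $\hat g=1$, $\hat b=(1,-1,-1,1,1)^\top$ satisfies (1.3), and $w=(0,0,2,1)$ outside $M$. The left side of (2.1) is $12$ and the right side is $11$. The discrepancy comes from [11, Lemma 7.1], where $\max_{\|d\|_\infty\le\sigma}d^\top b$ is evaluated as $\sigma\|b\|_2^2/\|b\|_\infty$ instead of $\sigma\|b\|_1$.

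With that step repaired, the argument of [11] gives $2\|w\|_{1,N\setminus M}/(2c_k-1)$. The following a priori estimates of that paper remain valid:
$$\|X(\hat g-f_n)\|_1\le\frac{2(n\sigma+\|\bar b\|_1)}{2c_k-1},\qquad\|X(f_1-f_n)\|_1\le\frac{2\|\bar b\|_{1,N\setminus M}}{2c_k-1}.\tag{2.2}$$
Related bounds appear in [1] for a class of robust losses, and in [9, 17] for Gaussian designs. For noise of unit size, both bounds in (2.2) are of order $n$ or larger, however few the outliers.

Smaller errors have been obtained under further assumptions on the design. These include restricted isometries [2], incoherence and transfer principles [6], random designs [4, 7, 22], and well-spread designs with oblivious outliers [8]. Those works control Euclidean errors. We keep the $\ell_1$ error of [11] and its single assumption $k\le m(X)$.

As for optimality, the classical two-point argument determines the best worst-case error within a factor of two [19]; see [5] for sparse recovery. Exact finite-sample minimax properties of clipped scores are known for confidence limits on a scalar parameter under stochastic contamination [14, 21]. We know of no earlier exact result in terms of leverage constants.

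## 3. Behaviour of the $\ell_1\square\ell_2$ estimator for an arbitrary threshold

Our starting point is to multiply the optimality condition by the error vector, a standard device that is also used in [6].

**Lemma 3.1.** *Let $\hat g$ be a $\psi$-estimator and $h=X(\hat g-f)$. Write $h_i=\epsilon_it_i$ with $t_i\ge0$ and $\epsilon_i=\pm1$, and set $\zeta_i=\epsilon_iz_i$. Then*
$$\sum_{i\notin M}t_i\psi(t_i-\zeta_i)\le\sigma\|h\|_{1,M},\tag{3.1}$$
$$(2c_k-1)\|h\|_1\le\sum_{i\notin M}t_i\Big(1-\frac{\psi(t_i-\zeta_i)}\sigma\Big).\tag{3.2}$$
*If moreover $\psi=[\cdot]_\sigma$, $X^\top z=0$ and $\|z\|_\infty\le\eta<\sigma$, then*
$$\sum_{i\notin M}t_i\min\{t_i,\sigma-\eta\}\le(\sigma+\eta)\|h\|_{1,M}.\tag{3.3}$$

*Proof.* For $i\notin M$ we have $\hat b_i=\psi(z_i-h_i)=-\epsilon_i\psi(t_i-\zeta_i)$. Thus (3.1) follows from $h^\top\hat b=0$ and $\|\hat b\|_\infty\le\sigma$. Together with $(2c_k-1)\|h\|_1\le\|h\|_{1,N\setminus M}-\|h\|_{1,M}$, it gives (3.2).

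Under the additional hypotheses, $h^\top(z-\hat b)=0$. A term of this sum with $i\in M$ is at least $-(\sigma+\eta)t_i$. A term with $i\notin M$ equals $t_i(\zeta_i+[t_i-\zeta_i]_\sigma)$, which is at least $t_i\min\{t_i,\sigma-\eta\}$. ∎

We keep the notation $h,t_i,\zeta_i$ in the proofs below. Define
$$\omega_\sigma(x)=\max_{|u|\le\sigma}(|x|+u)\Big(1-\frac u\sigma\Big)=\begin{cases}(\sigma+|x|)^2/(4\sigma),&|x|\le3\sigma,\\2(|x|-\sigma),&|x|>3\sigma.\end{cases}$$
For every $x$, $\omega_\sigma(x)\le(\sigma+|x|)^2/(4\sigma)$.

**Theorem 3.2.** *Let $k\le m(X)$, let $(\hat g,\hat b)$ solve (1.2), and put $w=\bar b-\hat b$.*

(i) *For every $\sigma>0$,*
$$(2c_k-1)\|X(\hat g-f_n)\|_1\le\|w\|_{1,N\setminus M}+\frac1\sigma\sum_{i\notin M}w_i\hat b_i\le\sum_{i\notin M}\omega_\sigma(\bar b_i).$$
*The same holds with $(f,z)$ in place of $(f_n,\bar b)$.*

(ii) *If $\sigma\ge2\|\bar b\|_\infty$, then*
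$$\|X(\hat g-f_n)\|_1\le4n\sigma\,\frac{1-c_k}{2c_k-1}.$$

*Proof.* (i): We argue with $(f,z)$ and $w=z-\hat b$. Fix $i\notin M$ and let $u=[t_i-\zeta_i]_\sigma=-\epsilon_i\hat b_i$. If $u<\sigma$, then $0\le t_i\le\zeta_i+u=\epsilon_iw_i$, and therefore
$$t_i(1-u/\sigma)\le|w_i|+w_i\hat b_i/\sigma.$$
This also holds if $u=\sigma$, since the right side is nonnegative. The first inequality now follows from (3.2).

For the second, choose $\epsilon=\pm1$ with $\epsilon w_i=|w_i|$ and set $u'=-\epsilon\hat b_i$. Then $|w_i|+w_i\hat b_i/\sigma=(\epsilon z_i+u')(1-u'/\sigma)\le\omega_\sigma(z_i)$.

(ii): Take $(f,z)=(f_n,\bar b)$ and $\gamma=1-c_k$. If $\gamma>1/7$, use (i) and $\omega_\sigma(\bar b_i)\le9\sigma/16<4\gamma\sigma$.

Otherwise apply (3.3) with $\eta=\sigma/2$. For $\gamma=0$ it gives $h=0$. For $0<\gamma\le1/7$, put $a=3\sigma\gamma/(1-\gamma)\le\sigma/2$. Since $t\min\{t,\sigma/2\}\ge at-a^2/4$ for $t\ge0$, we obtain
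$$a(1-\gamma)\|h\|_1-na^2/4\le\tfrac32\sigma\gamma\|h\|_1.$$
Hence $\|h\|_1\le\frac32n\sigma\gamma/(1-\gamma)^2$, and $(1-\gamma)^2\ge2c_k-1$. ∎

The first inequality in (i) is a corrected form of (2.1), and it is an equality in Remark 2.1. Unlike (2.2), the bound in (ii) vanishes as $c_k\to1$.

## 4. A minimax estimator against sparse outliers and noise

We now choose the threshold optimally. Fix $k\ge1$ and $c$ with $1/2<c<1-k/n$, and set
$$\gamma=1-c,\qquad\nu=n-2k,\qquad A=\frac\nu{2c-1},\qquad\theta=\frac k{\gamma A}.\tag{4.1}$$
Then $\nu>0$, $0<\theta<1$ and $A=\nu+2k/\theta$.

So far we have applied the leverage inequality only to $M$. The exact constant comes from applying it also to the uncontaminated observations whose residuals are clipped.

**Lemma 4.1.** *Let $c_k(X)\ge c$, let $h\in\operatorname{ran}X$, and write $\|h\|_1=\lambda A$. For every partition $N\setminus M=J\cup Q$ and every $\beta\in[0,1]$,*
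$$\|h\|_{1,Q}+(1-\beta\theta)\big(\|h\|_{1,J}-\|h\|_{1,M}\big)\ge\lambda\big((1-\beta)\nu+\beta|Q|\big).$$

*Proof.* On any $k$ indices, $h$ has $\ell_1$ norm at most $\gamma\lambda A=\lambda k/\theta$. Thus $\Delta:=\lambda k/\theta-\|h\|_{1,M}\ge0$, and
$$\|h\|_{1,Q}+\|h\|_{1,J}-\|h\|_{1,M}=\lambda\nu+2\Delta.\tag{4.2}$$
Averaging over the $k$-element subsets of $J\cup M$ gives $\theta\|h\|_{1,J\cup M}\le\lambda(n-|Q|)$. Consequently,
$$\theta\big(\|h\|_{1,J}-\|h\|_{1,M}\big)\le\lambda(\nu-|Q|)+2\theta\Delta.\tag{4.3}$$
Subtract $\beta$ times (4.3) from (4.2) and discard $2(1-\beta\theta)\Delta\ge0$. ∎

**Theorem 4.2.** *Let $\eta>0$ and use the notation (4.1). In (i) and (ii), $X$ is any design with $c_k(X)\ge c$, and $\hat g$ is the $\ell_1\square\ell_2$ estimator.*

(i) *Let $2\le q\le\infty$, $\beta=1-1/q$ and $\sigma=(1-\beta\theta)\,\eta\,\nu^{-1/q}$. If $\|\bar b\|_{q,N\setminus M}\le\eta$, then*
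$$\|X(\hat g-f_n)\|_1\le\frac{(n-2k)^{1-1/q}}{2c-1}\,\eta.\tag{4.4}$$
*The same holds with $(f,z)$ in place of $(f_n,\bar b)$.*

(ii) *Let*
$$\kappa=\min\Big\{1,\frac{2(1-c)}{2c-1}\Big\},\qquad\sigma=\begin{cases}(1-\theta)\eta,&c\le3/4,\\(1+(2-\theta)\kappa)\eta,&c>3/4.\end{cases}$$
*If $\|\bar b\|_\infty\le\eta$, then*
$$\|X(\hat g-f_n)\|_1\le\kappa\,\frac{n-2k}{2c-1}\,\eta.\tag{4.5}$$

(iii) *Suppose that $p=1$ or $p\lceil k/(1-c)\rceil\le n-2k$. There is an $n\times p$ design with $c_k(X)=c$ on which both bounds are minimax. That is, for each of (i) and (ii) and every map $\tilde g:\mathbb R^n\to\mathbb R^p$, some data with $f=f_n$ satisfy the hypothesis and make $\|X(\tilde g(y)-f_n)\|_1$ at least the stated bound.*

*Proof.* Write $\|h\|_1=\lambda A$.

(i): We argue with $(f,z)$. By homogeneity, assume $\eta=\nu^{1/q}$. Then $\sigma=1-\beta\theta$, and the claim is $\lambda\le1$.

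Let $J=\{i\notin M\mid t_i-\zeta_i\ge\sigma\}$ and $Q=N\setminus(M\cup J)$. If $Q$ is empty, (3.2) gives $h=0$, so assume it is not. We have
$$t(t-\zeta)=t-\tfrac12-\tfrac12\zeta^2+\tfrac12(t-\zeta)^2+\tfrac12(t-1)^2\ge t-\beta-\frac{|\zeta|^q}q,\tag{4.6}$$
because $(\zeta^2-1)/2\le(|\zeta|^q-1)/q$ for $q\ge2$. For $q=\infty$ we only need $|\zeta|\le1$, and the last term of (4.6) is read as zero.

On $Q$ we have $[t_i-\zeta_i]_\sigma\ge t_i-\zeta_i$. Also $\sum_{i\in Q}|\zeta_i|^q/q\le(1-\beta)\nu$. Therefore (3.1) and (4.6) yield
$$\|h\|_{1,Q}+(1-\beta\theta)\big(\|h\|_{1,J}-\|h\|_{1,M}\big)\le(1-\beta)\nu+\beta|Q|.$$
The right side is positive, so Lemma 4.1 gives $\lambda\le1$.

(ii): For $c\le3/4$ we have $\kappa=1$, and (i) applies with $q=\infty$. Let $c>3/4$, take $(f,z)=(f_n,\bar b)$, and normalize so that $\kappa\eta=1$. The claim is again $\lambda\le1$. Now $\sigma-\eta=2-\theta$ and $2\eta=(2c-1)/\gamma$, whence $2\eta\|h\|_{1,M}\le\lambda\nu$.

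Let $J=\{i\notin M\mid t_i\ge2-\theta\}$ and $Q=N\setminus(M\cup J)$. Using $t_i^2\ge2t_i-1$ on $Q$, we deduce from (3.3) that
$$2\|h\|_{1,Q}+(2-\theta)\big(\|h\|_{1,J}-\|h\|_{1,M}\big)\le\lambda\nu+|Q|.$$
By Lemma 4.1 with $\beta=1/2$, the left side is at least $\lambda(\nu+|Q|)$. Thus $\lambda\le1$ if $Q$ is nonempty. If $Q$ is empty, (4.2) gives $(2-\theta)\lambda\nu\le\lambda\nu$, so $\lambda=0$.

(iii): Partition $N$ into $L,M_+,M_-$, of sizes $\nu,k,k$. Split $L$ into $p$ groups, each of size at least $k/\gamma$ if $p>1$. In the $j$th group, let $x_i$ be the $j$th unit vector. Let $\bar x$ be the mean of these $\nu$ rows, and set $x_i=\bar x/\theta$ on $M_+\cup M_-$.

For $h=Xg$ we have $\|h\|_{1,L}\ge\nu|\bar x^\top g|$, and so $\|h\|_1\ge A|\bar x^\top g|$. It follows that $|h_i|\le\gamma\|h\|_1/k$ on $M_+\cup M_-$. The same inequality holds on $L$: by the group sizes if $p>1$, and because $\theta<1$ if $p=1$. Hence $c_k(X)\ge c$. The vector $v=X\mathbf 1$ equals $1$ on $L$ and $1/\theta$ elsewhere. It has $\|v\|_1=A$ and $\|v\|_{1,M_+}=\gamma A$, so $c_k(X)=c$.

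Let $a>0$ and $d+d'=a(2c-1)/\gamma$. Define $f^\pm=\pm a\mathbf 1$ and the following vectors.

| | on $L$ | on $M_+$ | on $M_-$ |
|---|---|---|---|
| $y$ | $0$ | $-(a/\theta+d)$ | $a/\theta+d$ |
| $z^+$ | $-a$ | $d'$ | $d$ |
| $z^-$ | $a$ | $-d$ | $-d'$ |

Then $y-Xf^\pm-z^\pm$ is supported in $M_\pm$, and
$$X^\top z^\pm=\pm\big(k(d+d')/\theta-a\nu\big)\bar x=0.$$
So $y$ has two decompositions (1.1), with $f_n=f^\pm$ and $\bar b=z^\pm$. Since $\|X(f^+-f^-)\|_1=2aA$, any estimate has error at least $aA$ for one of them.

For (i), take $a=\eta\nu^{-1/q}$ and $d=0$. For (ii), take $a=\kappa\eta$ and $d=d'=a(2c-1)/(2\gamma)\le\eta$. In each case the hypothesis on the noise holds, and $aA$ is the stated bound. ∎

**Remark 4.3** (tuning). Any lower bound $c$ on $c_k$ in the stated range may be used, for instance the computable ones of [16]. Little is lost without one. With $\sigma=\eta n^{-1/q}$, the hypothesis of (i) gives $\|\bar b\|_{2,N\setminus M}\le\sqrt n\,\sigma$. Theorem 3.2(i) then yields the bound $n^{1-1/q}\eta/(2c_k-1)$ for all $k\le m(X)$ at once.

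**Remark 4.4** (the $\ell_1$ estimator is not minimax). Let $T\ge n-3\ge1$, $T'=(T+n-3)/2$, $f=0$, $M=\{1\}$ and
$$X=(T,T',T',1,\dots,1)^\top,\qquad y=(T,0,0,1,\dots,1)^\top.$$
Choose $z_1$ so that $X^\top z=0$. Then $f_1=1$ is a weighted median of the ratios $y_i/x_i$, hence an $\ell_1$ estimate. Its error is $2(n-3)^{1-1/q}\eta/(2c_1-1)$ with $\eta=\|z\|_{q,N\setminus M}$. For large $n$ this is almost twice (4.4).

Next, take the design of (iii) with $p=1$ and $\nu$ even, and let $f=0$. Let $z=\pm\eta$ on the two halves of $L$ and $z=0$ elsewhere, and let $e=\eta/\theta$ on $M_+$. Then $f_1=\eta$ is a weighted median, with error $A\eta$. This exceeds (4.5) by the factor $1/\kappa$, which is unbounded as $c\to1$.

**Remark 4.5** (larger dimensions). Kashin's theorem [18] provides an absolute constant $C$ and a subspace of $\mathbb R^L$ of dimension $\lfloor\nu/2\rfloor$ on which $\|u\|_2\le C\nu^{-1/2}\|u\|_1$. For $p\le\nu/2$, choose inside it a subspace $W\perp\mathbf 1$ of dimension $p-1$, and let $\operatorname{ran}X=\mathbb Rv\oplus W$. For $h=sv+u$ with $u\in W$, we have $A|s|\le\|h\|_1$ and $\|u\|_1\le2\|h\|_1$. Hence $c_k(X)\ge c-2C\sqrt{k/\nu}$. The vectors $z^\pm$ are still orthogonal to $\operatorname{ran}X$, so the same lower bounds hold. For fixed $c$ and $k/n\to0$, (4.4) and (4.5) are therefore asymptotically minimax for all $p\le\nu/2$.

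## 5. Optimal regularization for heavier noise

Let $1\le q<2$, let $r$ be the conjugate exponent, and put $\beta=1-1/q$. For $|u|<1$, let $S_u$ be a random sign with mean $u$, and define
$$K_q=\sup_{|u|<1}\|S_u-u\|_{L^r}.$$
For $q>1$, the function
$$\chi(u)=\frac{(1+u)^r-(1-u)^r}{2r},\qquad|u|\le1,$$
is odd and strictly increasing. Let $\psi_q$ be its inverse, extended by $\pm1$ to the real line. This is a score. At $q=2$ the same formula gives Huber's score $[\cdot]_1$.

**Lemma 5.1.** *We have $K_q=1$ for $q\ge3/2$, $K_q>1$ for $q<3/2$, and $K_1=2$. For $q>1$, $t\ge0$ and $\zeta\in\mathbb R$,*
$$t\,\psi_q(t-\zeta)\ge t-\beta K_q^r-|\zeta|^q/q.\tag{5.1}$$

*Proof.* Since $\|S_u-u\|_{L^\infty}=1+|u|$, we get $K_1=2$. For finite $r$,
$$\mu_r(u):=\mathbb E|S_u-u|^r=\tfrac12\big((1+u)(1-u)^r+(1-u)(1+u)^r\big).$$
We have $\mu_r(0)=1$ and $\mu_3(u)=1-u^4$. Monotonicity of $L^r$ norms gives $K_q=1$ for $r\le3$. For $r>3$, the expansion $\mu_r(u)=1+\frac12r(r-3)u^2+O(u^4)$ gives $K_q>1$.

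Let $u=\psi_q(t-\zeta)$. If $u=1$, (5.1) is clear. Otherwise $t\le\zeta+\chi(u)$, and Young's inequality gives
$$t(1-u)\le\frac{|\zeta|^q}q+\frac{(1-u)^r}r+(1-u)\chi(u)=\frac{|\zeta|^q}q+\frac{\mu_r(u)}r.$$
The last term is at most $\beta K_q^r$. ∎

Let $R_q=R_q(n,p,k,c)$ be the infimum of the numbers $R$ with the following property: for each design with $c_k(X)\ge c$ and each $\eta>0$, some estimator $\tilde g$ satisfies $\|X(\tilde g-f_n)\|_1\le R\eta$ whenever $\|\bar b\|_{q,N\setminus M}\le\eta$.

**Theorem 5.2.** *Use the notation (4.1).*

(i) *For $3/2\le q<2$, the bound (4.4) holds for the score $t\mapsto[\psi_q(t/\tau)]_{1-\beta\theta}$, where $\tau=\eta\nu^{-1/q}$. It is minimax under the condition of Theorem 4.2(iii).*

(ii) *For $1\le q<3/2$,*
$$R_q\le K_q\,\frac{(n-k)^{1-1/q}}{2c-1}.$$
*For $q>1$ this bound is achieved by the score $\psi_q(\cdot/\tau)$, where $\tau=\eta((n-k)K_q^r)^{-1/q}$. For $q=1$ it is achieved by $f_1$.*

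(iii) *For $1\le q<3/2$ and fixed $p,k,c$,*
$$\liminf_{n\to\infty}\frac{R_q}{n^{1-1/q}}\ge\frac p{p+1}\cdot\frac{K_q}{2c-1}.$$

*Proof.* (i): Normalize $\tau=1$. Repeat the proof of Theorem 4.2(i) with $J=\{i\notin M\mid\psi_q(t_i-\zeta_i)\ge1-\beta\theta\}$. On $Q$ the clipped score is at least $\psi_q$, and (5.1) replaces (4.6) because $K_q=1$. The proof of the lower bound did not use $q\ge2$.

(ii): The case $q=1$ is the known bound (2.2). For $q>1$, normalize $\tau=1$, so that $\eta^q=(n-k)K_q^r$. By (3.2) and (5.1),
$$(2c-1)\|h\|_1\le\beta(n-k)K_q^r+\eta^q/q=\eta^q=K_q(n-k)^\beta\eta.$$

(iii): We construct $p+1$ decompositions of one data vector. Fix a rational $u\in(-1,1)$ and realize $S_u$ on a finite set $\Omega$ with the uniform distribution. By duality, there is a function $\xi$ on $\Omega$ with $\mathbb E|\xi|^q=1$ and $\mathbb E\,\xi(S_u-u)=\|S_u-u\|_{L^r}$. Then
$$d:=\mathbb E|\xi-\mathbb E\xi|\ge\mathbb E(\xi-\mathbb E\xi)S_u=\|S_u-u\|_{L^r}.$$

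Let $n'$ be the largest multiple of $|\Omega|^{p+1}$ not exceeding $n-(p+1)k$. Choose disjoint sets $L,M_0,\dots,M_p\subset N$ with $|L|=n'$ and $|M_j|=k$. Identify $L$ with a union of copies of $\Omega^{p+1}$. This gives vectors $\xi^0,\dots,\xi^p$, supported in $L$, that are independent copies of $\xi$ under the uniform distribution on $L$. Set
$$v^j=\xi^j+T\mathbf 1_{M_j},\qquad T=\frac{\gamma n'd}{k(2c-1)}.$$
Let $X$ have the linearly independent columns $v^0-v^j$, $1\le j\le p$.

Every $h\in\operatorname{ran}X$ has the form $\sum_ja_jv^j$ with $\sum_ja_j=0$. On $L$ it equals $\sum_ja_j(\xi^j-\mathbb E\xi)$. Conditioning on the summand with the largest $|a_j|$ and applying Jensen's inequality gives $\|h\|_{1,L}\ge n'd\|a\|_\infty$. Since also $\|a\|_1\ge2\|a\|_\infty$,
$$\|h\|_1\ge(n'd+2kT)\|a\|_\infty=\frac{n'd}{2c-1}\|a\|_\infty.\tag{5.2}$$
For large $n$ we have $T\ge(p+1)\max|\xi|$. Then $\|h\|_\infty\le T\|a\|_\infty\le\gamma\|h\|_1/k$, and so $c_k(X)\ge c$.

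Take $y=v^0$. Let $f^0=0$, let $f^1,\dots,f^p$ be the unit vectors, and put
$$z^j=\xi^j-\frac{n'\operatorname{Var}\xi}{kT}\,\mathbf 1_{M_j}.$$
Then $y-Xf^j-z^j=v^j-z^j$ is supported in $M_j$, and $\|z^j\|_{q,N\setminus M_j}=(n')^{1/q}$. Moreover, $(z^j)^\top v^i=n'(\mathbb E\xi)^2$ for every $i$, so $X^\top z^j=0$.

For any estimate $\tilde g$ we can write $y-X\tilde g=\sum_i\pi_iv^i$ with $\sum_i\pi_i=1$. Some $j$ has $\pi_j\le1/(p+1)$. Applying (5.2) to $X(\tilde g-f^j)=v^j-\sum_i\pi_iv^i$ gives
$$R_q\ge\frac p{p+1}\cdot\frac{(n')^{\beta}d}{2c-1}.$$
Let $n\to\infty$ and then take the supremum over $u$. ∎

Thus $K_q$ is the best constant valid in all dimensions. In particular, (4.4) can be achieved in all dimensions if and only if $q\ge3/2$.

## 6. Random noise

When the noise is random, a fixed threshold gives an error that is small compared with $n\sigma$ as soon as $p/n$ and $1-c_k$ are small. The outliers may depend on both $X$ and $z$.

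**Theorem 6.1.** *Let $\hat g$ be the $\ell_1\square\ell_2$ estimator. Let $z_1,\dots,z_n$ be independent and symmetric, with*
$$\mathbb E\exp\big(z_i^2/(B\sigma)^2\big)\le2,\qquad\mathbb P(|z_i|\le\sigma/2)\ge\alpha>0.\tag{6.1}$$

(i) *There is $C=C(\alpha,B)$ such that, for every design $X$ and every $s\in(0,n]$, the following holds with probability at least $1-\exp(-s)$. Simultaneously for all $k\le m(X)$ and all $e$ with at most $k$ nonzero entries,*
$$\frac1n\|X(\hat g-f)\|_1\le C\sigma\left(\sqrt{\frac{p+s}n}+\frac{1-c_k}{2c_k-1}\right).$$

(ii) *If $\theta\le2/3$ in (4.1), there is an $n\times1$ design with $c_k=c$ on which $k$ outliers can force, with probability at least $1/2$,*
$$\|X(\hat g-f)\|_1\ge\frac49\,\sigma(n-2k)\frac{1-c}{2c-1}.$$

*Proof.* Normalize $\sigma=1$. Constants $C$ depend only on $\alpha$ and $B$.

(i): By Markov's inequality, $\|z\|_2^2\le3B^2n$ fails with probability at most $2^n\exp(-3n)\le\frac12\exp(-s)$. We work on the intersection of this event with that of Lemma A.1. Neither depends on $e$.

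Put $\gamma=1-c_k$, $u=\|h\|_1/n$ and $\delta=(p+s)/n\le2$. Adding the indices of $M$ to the sum in (3.1) gives
$$\sum_{i\in N}h_i[h_i-z_i]_1\le2\|h\|_{1,M}\le2\gamma nu.$$
For Huber's function $\rho$, convexity gives $\sum_i\rho(h_i)\ge n\rho(u)\ge\frac n2u\min\{u,1\}$. Lemma A.1 therefore yields
$$\frac\alpha8\,u\min\{u,1\}\le2\gamma u+C\delta.$$
Suppose $\gamma\le\alpha/32$. If $u\le1$, this implies $u\le C(\gamma+\sqrt\delta)$. If $u>1$, it implies $u\le C\delta\le C\sqrt{2\delta}$.

If instead $\gamma>\alpha/32$, Theorem 3.2(i) gives
$$(2c_k-1)u\le\frac1{4n}\sum_i(1+|z_i|)^2\le\frac{1+3B^2}2\le C\gamma.$$

(ii): Let $\gamma=1-c$ and $A'=A/(1+\gamma)$, and partition $N$ into $L,M_+,M_-$ as in Section 4. Set $x_i=1$ on $L$, $x_i=\gamma A'/k$ on $M_+$, and $x_i=2\gamma^2A'/k$ on $M_-$. These entries sum to $A'$. The largest ones are on $M_+$, because $\theta(1+\gamma)\le1$ and $2\gamma<1$. Hence $c_k=c$.

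Take $f=0$ and $a=\gamma/(1+\gamma)$. Choose the outliers so that $y_i\ge1+ax_i$ on $M_+$. By symmetry, $\sum_{i\in L}[z_i]_1\ge0$ with probability at least $1/2$. On this event, every $g<a$ satisfies
$$\sum_ix_i[y_i-x_ig]_1\ge(\gamma-2\gamma^2)A'-\nu\max\{g,0\}=\nu\big(a-\max\{g,0\}\big)>0.$$
By (1.3), $\hat g\ge a$. The error is thus at least $aA'=\gamma A/(1+\gamma)^2\ge\frac49\gamma A$. ∎

## 7. Conclusions

We have found the best error bounds that can be stated in terms of a leverage constant and an $\ell_q$ bound on the noise at the uncontaminated observations. They are exact in finite samples for $q\ge3/2$, in the dimensions of Theorem 4.2(iii), and asymptotically exact as $n$ and then $p$ grow for $q<3/2$. For $q\ge2$ they are attained by the $\ell_1\square\ell_2$ estimator, which can be computed by the algorithm of [11]. This gives a precise worst-case sense in which the regularization improves on $\ell_1$ minimization.

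The minimax statements concern the class of designs with a given leverage constant, and a particular design may allow a smaller error. For random noise, our lower bound concerns only the $\ell_1\square\ell_2$ estimator.

## Appendix

We use two standard facts about the sub-Gaussian norm $\|\cdot\|_{\rm sg}$. In both, $C_0$ is an absolute constant.

First, independent variables satisfy $\|\sum_i(Y_i-\mathbb EY_i)\|_{\rm sg}^2\le C_0\sum_i\|Y_i\|_{\rm sg}^2$ [23, Proposition 2.6.1 and Lemma 2.6.8].

The second is Dudley's inequality [23, Theorem 8.1.6]. Suppose $\|Z(h)-Z(h')\|_{\rm sg}\le K\,d(h,h')$ on a metric space $(\mathcal T,d)$ with covering numbers $\mathcal N(\varepsilon)$. Then, with probability at least $1-2\exp(-v)$,
$$\sup_{h,h'\in\mathcal T}|Z(h)-Z(h')|\le C_0K\Big(\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+\sqrt v\operatorname{diam}\mathcal T\Big).$$

**Lemma A.1.** *Assume (6.1) with $\sigma=1$, for independent symmetric $z_i$. Let $\rho'=[\cdot]_1$, $\rho(0)=0$ and $D(h)=\sum_i\rho(h_i)$. There is $C=C(\alpha,B)$ such that, for every $X$ and $s>0$, with probability at least $1-\frac12\exp(-s)$,*
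$$(\forall h\in\operatorname{ran}X)\qquad\sum_{i\in N}h_i[h_i-z_i]_1\ge\frac\alpha4D(h)-C(p+s).$$

*Proof.* For $t\ge0$, the difference $[t-z_i]_1-[-z_i]_1$ is nonnegative, and it is at least $\min\{t,1/2\}$ when $|z_i|\le1/2$. By symmetry, for every real $t$,
$$\mathbb E\,t[t-z_i]_1\ge\alpha|t|\min\{|t|,1/2\}\ge\tfrac\alpha2\rho(t).\tag{A.1}$$

Let $Z(h)$ be the sum in the statement minus its expectation. The function $\varphi_i(t)=t[t-z_i]_1-|t|$ vanishes for $|t|\ge|z_i|+1$. It takes values in $[-2(|z_i|+1),0]$ and is $(|z_i|+3)$-Lipschitz. Hence
$$|\varphi_i(t)-\varphi_i(t')|\le(|z_i|+3)\min\{|t-t'|,2\}.$$
Since $Z(h)=\sum_i(\varphi_i(h_i)-\mathbb E\varphi_i(h_i))$, the process $Z$ has sub-Gaussian increments, with $K=K(B)$, for the metric
$$d(h,h')=\Big(\sum_i\min\{(h_i-h_i')^2,4\}\Big)^{1/2}\le\sqrt{8D(h-h')}.$$

The set $\mathcal T_R=\{h\in\operatorname{ran}X\mid D(h)\le R\}$ is a symmetric convex body of dimension $p$. By comparison of volumes, for $0<\varepsilon\le1$ it is covered by at most $(3/\varepsilon^2)^p$ translates of $\varepsilon^2\mathcal T_R$ centred in $\mathcal T_R$. By convexity, $D\le\varepsilon^2R$ on $\varepsilon^2\mathcal T_R$. Thus $\mathcal N(\varepsilon\sqrt{8R})\le(3/\varepsilon^2)^p$. Moreover, $\mathcal T_R$ lies within distance $\sqrt{8R}$ of the origin, where $Z$ vanishes. Dudley's inequality gives
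$$\sup_{\mathcal T_R}|Z|\le C_1\sqrt{R(p+v)}$$
with probability at least $1-2\exp(-v)$, where $C_1=C_1(B)$.

Apply this for $j=0,1,\dots$ with $R_j=2^jC_2(p+s)$ and $v_j=2^j(s+2)$, where $C_2=192C_1^2/\alpha^2$. The failure probabilities sum to less than $\frac12\exp(-s)$. Since $p+v_j\le3R_j/C_2$, on the remaining event we have $\sup_{\mathcal T_{R_j}}|Z|\le\alpha R_j/8$ for every $j$.

Given $h$, the smallest $j$ with $D(h)\le R_j$ satisfies $R_j\le2D(h)+R_0$. Hence $|Z(h)|\le\frac\alpha4D(h)+\frac\alpha8R_0$. Combining this with (A.1) completes the proof. ∎

## References

1. L. Bako, On a class of optimization-based robust estimators, *IEEE Trans. Automat. Control* 62 (2017).
2. E. Candès and P. Randall, Highly robust error correction by convex programming, *IEEE Trans. Inform. Theory* 54 (2008).
3. E. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005).
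4. G. Chinot, ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels, arXiv:1910.10923.
5. A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.* 22 (2009).
6. A. Dalalyan and P. Thompson, Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator, *NeurIPS* (2019).
7. I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie, Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228.
8. T. d'Orsi, G. Novikov and D. Steurer, Consistent regression when oblivious outliers overwhelm, arXiv:2009.14774.
9. C. Dwork, F. McSherry and K. Talwar, The price of privacy and the limits of LP decoding, *STOC* (2007).
10. S. Flores, Sharp non-asymptotic performance bounds for $\ell_1$ and Huber robust regression estimators, *TEST* 24 (2015).
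11. S. Flores and L. M. Briceño-Arias, Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery, arXiv:1310.7637.
12. A. Giloni and M. Padberg, The finite sample breakdown point of $\ell_1$-regression, *SIAM J. Optim.* 14 (2004).
13. X. He, J. Jurečková, R. Koenker and S. Portnoy, Tail behavior of regression estimators and their breakdown points, *Econometrica* 58 (1990).
14. P. J. Huber, Robust confidence limits, *Z. Wahrsch. Verw. Gebiete* 10 (1968).
15. P. J. Huber, Robust regression: asymptotics, conjectures and Monte Carlo, *Ann. Statist.* 1 (1973).
16. A. Juditsky and A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization, *Math. Program.* 127 (2011).
17. S. Karmalkar and E. Price, Compressed sensing with adversarial sparse noise via L1 regression, arXiv:1809.08055.
18. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).
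19. C. Micchelli and T. Rivlin, A survey of optimal recovery, in *Optimal Estimation in Approximation Theory*, Plenum, 1977.
20. I. Mizera and C. Müller, Breakdown points and variation exponents of robust M-estimators in linear models, *Ann. Statist.* 27 (1999).
21. H. Rieder, A finite-sample minimax regression estimator, *Statistics* 20 (1989).
22. P. Thompson, Outlier-robust sparse/low-rank least-squares regression and robust matrix completion, arXiv:2012.06750.
23. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
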